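\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\fr}{fr}

\begin{document}
\title{Dimension-free convergence of symmetry-reduced measure relaxations for permutation groups with few orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the symmetry-reduced moment-SOS hierarchy for polynomial optimal control problems that are invariant under an arbitrary group of permutations of the coordinates. The variables lie in $[-1,1]$, the data have bounded degree and bounded coefficient sums, and the constraints are copies of finitely many fixed polynomials. We prove that if one reduced relaxation of a specified low order has boundedly many variables, then the order needed for accuracy $\varepsilon$ is bounded independently of the dimension and of the group. At that order, the low-degree pseudo-moments are $\varepsilon$-close to moments of random curves that satisfy the constraints exactly and the dynamics up to $\varepsilon$ in the mean. When the state constraints are inactive, the curves can be taken admissible, and a semidefinite program of dimension-independent size gives the optimal cost within $\varepsilon$. The proof uses the Cherlin--Hrushovski theory of finite structures with few types and gives no rate. For symmetric groups acting on $j$-subsets and finite linear groups acting on $j$-dimensional subspaces, with inactive state constraints and box controls, we obtain the rate $O(k^{-1/(2j+2)})$ at order $k$ and an explicit recovery of near-optimal controls.
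\end{abstract}

\section{Introduction}

Measure relaxations turn a polynomial optimal control problem into a linear program on occupation measures~\cite{Vinter}, which the moment-SOS (sum of squares) hierarchy approximates by semidefinite programs (SDPs)~\cite{LHPT}. The main obstacle to this method is the dimension of the state. Augier, Henrion, Korda and Magron~\cite{AHKM} showed how a finite symmetry group shrinks these SDPs, and how trajectories can be recovered from invariant moments. In their examples the group has order two and halves the number of variables. They name large symmetric networks as a motivation, and more complicated groups as a next step.

For a large group the saving can be much greater: the size of the reduced SDP of order $k$ may not depend on the dimension at all. This removes the curse of dimensionality only if the \emph{order} needed for a given accuracy also stays bounded. Symmetry reduction does not change the value of a relaxation, and the available convergence results, qualitative~\cite{LHPT,AHKM} or quantitative~\cite{KHJ,STL}, concern a fixed dimension. Without symmetry, the order may have to grow linearly with the dimension~\cite{GriParity,Schoenebeck}.

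For static problems, more is known about particular groups. Following~\cite{GP}, the size of the reduced SDPs was shown to stabilize for the symmetric group acting on points~\cite{RTAL} and on subsets~\cite{RSST}. Approximate positivity certificates valid in all dimensions exist for graph densities~\cite{LS} and for symmetric functions~\cite{DS}. The work closest to ours is that of Levin and Chandrasekaran~\cite{LC}, who derive convergent bounds with rates for sequences of static problems from de Finetti theorems for representations of symmetric groups. In control, occupation measures have been used for the mean-field limit of identical agents~\cite{YYP}. Each of these results starts from a prescribed family of groups, with explicit maps between dimensions or an explicit limit object.

Here we show that no such information is needed. For normalized problems and for every family of permutation groups, a bound on the size of the reduced relaxations already implies a bound on the order. The link comes from model theory. By a theorem of Cherlin and Hrushovski~\cite{CH}, any infinite sequence of finite structures with few orbits contains a chain of embeddings. Potential counterexamples must therefore contain one another. A high-order relaxation of a late member of the chain restricts, in the limit, to true measures on an early member. A variance identity shows that these measures almost satisfy the Liouville equation of the early member, which then cannot be a counterexample.

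\subsection{Contributions}

All results are for the normalized problems of Assumption~\ref{ass:main}, whose group has boundedly many invariants of degree at most $2d+1$, where $d$ bounds the degree of the data.
\begin{enumerate}
\item At an order independent of the dimension and of the group, the low-degree pseudo-moments of every feasible point of the reduced relaxation are close to the moments of random approximate trajectories (Theorem~\ref{thm:main}). Hard constraints that couple several coordinates are allowed. No convexity or uniqueness is assumed.
\item When the state constraints are inactive, these trajectories can be taken admissible, and an SDP of dimension-independent size computes the optimal cost within $\varepsilon$ (Theorem~\ref{thm:value}). The static case is a Putinar Positivstellensatz with a dimension-free degree bound (Corollary~\ref{cor:putinar}).
\item For symmetric groups on subsets and finite linear groups on subspaces, with inactive state constraints and box controls, we prove an algebraic rate and recover near-optimal controls from a network of bounded size (Theorem~\ref{thm:rate} and Corollary~\ref{cor:rate}).
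\end{enumerate}
The first two results are not effective, and through~\cite{CH} they depend on the classification of finite simple groups. The third does not use~\cite{CH}.

\section{Notations}
\begin{itemize}
\item Coordinates are indexed by a finite set $\Omega=\Omega_x\sqcup\Omega_u$, and $w=(x,u)=(w_a)_{a\in\Omega}$. For a tuple $b\in\Omega^\ell$, put $w_b=w_{b_1}\cdots w_{b_\ell}$. The set $\Omega^0$ consists of the empty tuple.
\item A permutation $g$ of $\Omega$ acts on polynomials by $g\cdot w_a=w_{g(a)}$ and $g\cdot t=t$. For a group $G$ of permutations, $s_\ell(G)$ is the number of its orbits on $\Omega^\ell$, and $G_b$ is the stabilizer of the tuple $b$.
\item The \emph{cube} is a product of copies of $[-1,1]$, and $\chi$ is the coordinatewise projection onto it.
\item $\norm q$ is the sum of the absolute values of the coefficients of a polynomial $q$. This norm is submultiplicative. On the cube we have $|q|\le\norm q$ and
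\begin{equation}\label{lip}
|q(w)-q(\tilde w)|\le\sum_a\norm{\partial_aq}\,|w_a-\tilde w_a|,\qquad \sum_a\norm{\partial_aq}\le(\deg q)\norm q .
\end{equation}
\end{itemize}

\section{Definitions and basic facts}

\subsection{The class of problems}

Consider the problem
\begin{equation}\tag{OCP}\label{ocp}
\begin{aligned}
\rho=\inf_u\quad &J(u)=\int_0^1h(t,x(t),u(t))\,dt+H(x(1))\\
\text{s.t.}\quad&\dot x=f(x,u),\quad x(0)=x^0,\quad x(t)\in X,\quad u(t)\in U,\quad x(1)\in K,
\end{aligned}
\end{equation}
where $\inf\emptyset=+\infty$. Fix integers $d\ge2$, $r\ge2d+1$ and $s\ge1$, a number $B\ge1$, and a finite set $\mathcal V$ of polynomials of degree at most $d$ in $r$ variables. We call $(d,r,s,B,\mathcal V)$ the \emph{parameters}. Neither $\Omega$ nor the group is a parameter.

\begin{assumption}\label{ass:main}
There is a group $G$ of permutations of $\Omega$, preserving $\Omega_x$, with the following properties.
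\begin{itemize}
\item[(a)] $s_r(G)\le s$.
\item[(b)] The polynomials $f_a$ $(a\in\Omega_x)$, $h$ and $H$ have degree at most $d$ and norm at most $B$. For $g\in G$ we have $g\cdot f_a=f_{g(a)}$, $g\cdot h=h$ and $g\cdot H=H$. The point $x^0\in X$ is constant on orbits.
\item[(c)] Each of $X,U,K$ is described by the inequalities $1-w_a^2\ge0$ for all its coordinates, together with
\[v(w_{b_1},\dots,w_{b_r})\ge0\qquad(v\in\mathcal V,\ b\in R_v).\]
Here $R_v$ is a $G$-invariant, possibly empty, set of $r$-tuples of its coordinates. The sets $R_v$ may differ for $X$, $U$ and $K$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. Condition (b) is the usual scaling of networks: an average of any number of monomials has norm one. Condition (a) is a bound on the number of invariant moments. Indeed, orbit sums of monomials form a basis of the invariants, so
\begin{equation}\label{count}
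s_r(G)/r!\ \le\ \dim\R[x,u]^G_{\le r}\ \le\ (r+1)\,s_r(G).
\end{equation}

Some results need the state constraints to be inactive, in the following sense.

\begin{assumption}\label{ass:inactive}
The set $U$ is nonempty and $K=X$. For every measurable $u:[0,1]\to U$, the solution starting at $x^0$ exists on $[0,1]$ and stays in $X$.
\end{assumption}

This holds with $K=X$, for instance, when $X$ is a product of circles or spheres to which $f$ is tangent.

\subsection{Relaxation scheme}

For $k\ge d$, the unknowns are linear functionals $L_z$ on $\R[t,x,u]_{\le2k}$ and $L_y$ on $\R[x]_{\le2k}$. The relaxation of~\cite{LHPT,AHKM} is
\begin{equation}\tag{$Q_k$}\label{Qk}
\begin{aligned}
\rho_k=\inf\quad&L_z(h)+L_y(H)\\
\text{s.t.}\quad&L_z(q(t,x,u)^2)\ge0,\quad L_y(q(x)^2)\ge0,\quad L_z(t(1-t)q(t)^2)\ge0,\\
&L_z(v_Xq(x)^2)\ge0,\quad L_z(v_Uq(u)^2)\ge0,\quad L_y(v_Kq(x)^2)\ge0,\\
&L_y(\phi(1,\cdot))-\phi(0,x^0)=L_z(\partial_t\phi+\nabla_x\phi\cdot f).
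\end{aligned}
\end{equation}
Here $v_X,v_U,v_K$ run over the polynomials describing $X,U,K$, and $q$ runs over the polynomials for which the expression has degree at most $2k$. The last line is the Liouville equation, imposed for $\phi\in\R[t,x]$ of degree at most $2k+1-d$. Admissible trajectories give feasible points, so $\rho_k\le\rho$.

We write $(Q_k^G)$ for the same program restricted to $G$-invariant functionals. Averaging over $G$ shows that its value is also $\rho_k$.

\begin{lemma}\label{lem:bound}
Every feasible point of \eqref{Qk} satisfies $L_z(1)=L_y(1)=1$. Moreover $|L_z(q)|\le\norm q$ and $|L_y(q)|\le\norm q$ whenever $\deg q\le k/2$.
\end{lemma}
\begin{proof}
The first claim is the Liouville equation for $\phi=1$ and $\phi=t$. Use the constraints $1-w_a^2$ and the identity $1-t^2=(1-t)^2+2t(1-t)$. By induction on the degree, $L_z(m^2)\le1$ for every monomial $m$ of degree at most $k$ in $t$ alone, in $x$ alone, or in $u$ alone. If the monomial $m_1(t)m_2(x)m_3(u)$ has degree at most $k/2$, two applications of the Cauchy--Schwarz inequality give
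\[|L_z(m_1m_2m_3)|^4\le L_z(m_1^2)^2\,L_z(m_2^4)\,L_z(m_3^4)\le1.\]
The same argument applies to $L_y$.
\end{proof}

\subsection{Three known results}

\begin{thm}[{Bounded moment sequences~\cite[Section 4.2]{BCR}}]\label{thm:moment}
A linear functional on $\R[w_1,\dots,w_n]$ that is nonnegative on squares and bounded on the set of monomials is the integral against a nonnegative measure on the cube.
\end{thm}

\begin{thm}[{Superposition~\cite[Lemma 8.1.2 and Theorem 8.2.1]{AGS}}]\label{thm:super}
Let $(\mu_t)$ be a Borel family of probability measures on $\R^n$, and let $\beta$ be a Borel vector field with $\int_0^1\!\int|\beta|^2d\mu_t\,dt<\infty$. Suppose that $\partial_t\mu_t+\operatorname{div}(\beta\mu_t)=0$ in the sense of distributions on $(0,1)\times\R^n$. Then there is a random absolutely continuous curve $\xi:[0,1]\to\R^n$ such that $\dot\xi(t)=\beta(t,\xi(t))$ almost everywhere, and $\xi(t)$ has law $\mu_t$ for almost every $t$.
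\end{thm}

Let $\mathcal C(r,s)$ be the class of finite structures $(\Omega;O_1,\dots,O_s)$, with $O_l\subset\Omega^r$, whose automorphism group has at most $s$ orbits on $\Omega^4$. An \emph{embedding} is an injective map that preserves each relation $O_l$ and its complement.

\begin{thm}[Cherlin--Hrushovski~\cite{CH}]\label{thm:CH}\
\begin{itemize}
\item[(i)] Every infinite sequence in $\mathcal C(r,s)$ has a subsequence in which each term embeds in the next.
\item[(ii)] For every $\ell$, the number of orbits of the automorphism group on $\Omega^\ell$ is bounded over $\mathcal C(r,s)$.
\end{itemize}
\end{thm}

This is the part of~\cite[Theorem 6]{CH} that we need; see also~\cite[Section 4.4]{Wolf} and~\cite[Section 4.1]{AMSW}. That theorem divides the class into finitely many families. After a possible expansion of the language, each family consists of homogeneous finite substructures of one $\aleph_0$-categorical structure, which gives (ii). The members of a family are indexed by a fixed number of integer dimensions, and a member with coordinatewise smaller dimensions embeds in one with larger dimensions. Dickson's lemma then gives (i).

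\section{Techniques for comparing networks of different sizes}

\subsection{Samples and restriction of polynomials}

Let $e\in\{0,1\}$ and $0\le\ell\le d$, and let $O\subset\Omega^e\times\Omega^\ell$ be an orbit. For $a\in\Omega^e$, put $O(a)=\{b:(a,b)\in O\}$. When this set is nonempty it is a single orbit of $G_a$, and we put
\[m_{O,a}=\frac1{|O(a)|}\sum_{b\in O(a)}w_b .\]
For an orbit $P\subset\Omega^{e+2\ell}$, let $\fr_O(P)$ be the proportion of pairs $(b,b')\in O(a)^2$ with $(a,b,b')\in P$. It does not depend on the choice of $a$.

\begin{definition}\label{def:sample}
Let $G'$ be a group of permutations of a subset $\Omega'\subset\Omega$. We call $(\Omega',G')$ an \emph{$\eta$-sample} of $(\Omega,G)$ if the following hold.
\begin{itemize}
\item For each $\ell\le r$, the map $O\mapsto O'=O\cap(\Omega')^\ell$ is a bijection from the $G$-orbits on $\Omega^\ell$ to the $G'$-orbits on $(\Omega')^\ell$.
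\item For every orbit $O\subset\Omega^e\times\Omega^\ell$ with $e\le1$ and $\ell\le d$, we have $\sum_P|\fr_O(P)-\fr_{O'}(P')|\le\eta$.
\end{itemize}
We put $\Omega'_x=\Omega_x\cap\Omega'$ and $\Omega'_u=\Omega_u\cap\Omega'$.
\end{definition}

An \emph{equivariant family} is a family of polynomials $q_a\in\R[t,w]_{\le d}$, indexed by an invariant subset of $\Omega^e$, such that $g\cdot q_a=q_{g(a)}$. Examples are $f$, with $e=1$, and $h$ or $H$, with $e=0$. Spreading the coefficient of each monomial evenly over the orderings of its factors, and grouping by orbits, gives a canonical expansion
\begin{equation}\label{expand}
q_a=\sum_{O,l}c_{O,l}\,t^l\,m_{O,a},\qquad\sum_{O,l}|c_{O,l}|=\norm{q_a}.
\end{equation}
The sums run over the orbits with $O(a)\neq\emptyset$, and the coefficients do not depend on $a$.

Let $(\Omega',G')$ be a sample and let $a\in(\Omega')^e$. If $O(a)\ne\emptyset$, then $O'(a)\ne\emptyset$. Indeed, $O'$ contains some $(a_1,b_1)$, and $a_1$ is conjugate to $a$ under $G$, hence under $G'$. We can therefore define the \emph{restriction}
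\[q_a'=\sum_{O,l}c_{O,l}\,t^l\,m_{O',a}.\]
It involves only $t$ and the variables of $\Omega'$, and $\norm{q'_a}\le\norm{q_a}$.

The norm $\norm{q_a-q_a'}$ is usually not small, because $\Omega'$ may be a tiny part of $\Omega$. The next lemma shows that invariant functionals nevertheless hardly distinguish the two polynomials.

\begin{lemma}\label{lem:variance}
Let $(\Omega',G')$ be an $\eta$-sample, and let $(L_z,L_y)$ be feasible for $(Q_k^G)$ with $k\ge4d$. For every equivariant family and every index $a$ in the sample,
\[L_z\big((q_a-q_a')^2\big)\le\eta\norm{q_a}^2 .\]
The same holds for $L_y$ if the family depends on $x$ only.
\end{lemma}
\begin{proof}
Let $L$ be either functional. Since $q\mapsto L(q^2)^{1/2}$ is a seminorm, by \eqref{expand} it suffices to show that $L(t^{2l}(m-m')^2)\le\eta$, where $m=m_{O,a}$ and $m'=m_{O',a}$.

The group $G_a$ fixes $m$ and is transitive on $O(a)$. Hence $L(t^{2l}mw_b)$ is the same for all $b\in O(a)$. Averaging over $O'(a)$ and over $O(a)$ gives $L(t^{2l}mm')=L(t^{2l}m^2)$. It follows that
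\[L\big(t^{2l}(m-m')^2\big)=L(t^{2l}m'^2)-L(t^{2l}m^2)=\sum_P\big(\fr_{O'}(P')-\fr_O(P)\big)\lambda_P ,\]
where $\lambda_P$ is the common value of $L(t^{2l}w_bw_{b'})$ for $(a,b,b')\in P$. By Lemma~\ref{lem:bound}, $|\lambda_P|\le1$.
\end{proof}

\subsection{Existence of samples}

\begin{proposition}\label{prop:chain}
Every sequence of problems with the same parameters has a subsequence, with groups $(\Omega_i,G_i)$, that satisfies the following after renaming coordinates.
\begin{itemize}
\item There are numbers $\eta_i\to0$ such that $(\Omega_i,G_i)$ is an $\eta_i$-sample of $(\Omega_j,G_j)$ for all $i<j$.
\item For $i<j$, the set of state coordinates and the sets $R_v$ of problem $i$ are the traces on $\Omega_i$ of those of problem $j$.
\end{itemize}
\end{proposition}
\begin{proof}
Label the orbits of $G_i$ on $\Omega_i^r$ as $O^i_1,O^i_2,\dots$, and add empty relations to obtain $s$ relations. The set $\Omega_x^r$ and each $R_v$ are unions of orbits. After passing to a subsequence, the labels in each of these unions are independent of $i$, and so is the number of orbits.

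The automorphism group of $(\Omega_i;O^i_1,\dots,O^i_s)$ contains $G_i$, and $r\ge4$. These structures therefore belong to $\mathcal C(r,s)$. By Theorem~\ref{thm:CH}(i), we may assume that $\Omega_1\subset\Omega_2\subset\cdots$ and that $O_l^i=O_l^j\cap\Omega_i^r$ for $i<j$. This proves the second claim. It also proves the first condition of Definition~\ref{def:sample} for $\ell=r$, and the case $\ell<r$ follows by repeating the last entry of a tuple.

The frequencies $\fr_O(P)$ of all the problems are now indexed by one finite set of labels. They converge along a further subsequence, which gives the numbers $\eta_i$.
\end{proof}

\subsection{Size of the reduced relaxations}

Let $\hat G\supset G$ be the group of all permutations of $\Omega$ that preserve each $G$-orbit on $\Omega^r$. By \eqref{expand}, Assumption~\ref{ass:main} also holds for $\hat G$.

\begin{proposition}\label{prop:size}
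The program $(Q_k^{\hat G})$ can be written as an SDP whose number of variables, number of constraints and matrix sizes are bounded in terms of $k$ and the parameters.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:CH}(ii), $s_\ell(\hat G)$ is bounded in terms of $\ell,r,s$. Each functional has one variable for each orbit of monomials. One Liouville equation per orbit of monomials suffices, and so does one localizing matrix per orbit of constraints.

The matrix attached to a constraint on a tuple $b$ commutes with the permutation action of $\hat G_b$ on monomials of degree at most $k$. For the matrices attached to no tuple, use $\hat G$ itself. The commutant is a matrix $*$-algebra whose dimension is the number of orbits on pairs of such monomials, which is at most $(k+1)^4s_{r+2k}(\hat G)$. A symmetric element of this algebra is positive semidefinite exactly when its image in the regular $*$-representation is~\cite{KPS}. The size of that image is the dimension of the algebra.
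\end{proof}

Conversely, by \eqref{count}, the program $(Q_k^G)$ has at least $s_r(G)/r!$ variables when $2k\ge r$. Assumption~\ref{ass:main}(a) is thus exactly the condition for these relaxations to have bounded size. For $r=2d+1$, it holds as soon as $(Q^G_{d+1})$ has boundedly many variables.

\section{Dimension-free convergence of the symmetry-reduced hierarchy}

\subsection{Approximate trajectories}

\begin{definition}
An \emph{$\varepsilon$-trajectory} is a random pair $(\xi,\nu)$ of the following kind. The curve $\xi:[0,1]\to X$ is absolutely continuous, with $\xi(1)\in K$. The control $\nu=(\nu_t)$ is a measurable family of probability measures on $U$. For every $a\in\Omega_x$,
\[\E\left[|\xi_a(0)-x_a^0|+\int_0^1\Big|\dot\xi_a(t)-\int_Uf_a(\xi(t),u)\,d\nu_t(u)\Big|\,dt\right]\le\varepsilon .\]
Its occupation measures are $\mu=\E[dt\,\delta_{\xi(t)}(dx)\,\nu_t(du)]$ and the law $\mu_T$ of $\xi(1)$. We write $\rho(\varepsilon)$ for the infimum of $\int h\,d\mu+\int H\,d\mu_T$ over all $\varepsilon$-trajectories.
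\end{definition}

We say that $(L_z,L_y)$ is \emph{$\varepsilon$-close} to $(\mu,\mu_T)$ if
\[\Big|L_z(q)-\int q\,d\mu\Big|\le\varepsilon\norm q,\qquad\Big|L_y(\tilde q)-\int\tilde q\,d\mu_T\Big|\le\varepsilon\norm{\tilde q}\]
for all $q\in\R[t,x,u]_{\le r}$ and $\tilde q\in\R[x]_{\le r}$.

\begin{thm}\label{thm:main}
For every $\varepsilon>0$ there is an integer $k_\varepsilon$, depending only on $\varepsilon$ and the parameters, with the following property. For every problem satisfying Assumption~\ref{ass:main} and every $k\ge k_\varepsilon$, each feasible point of $(Q_k^G)$ is $\varepsilon$-close to the occupation measures of an $\varepsilon$-trajectory. In particular,
\[\rho(\varepsilon)-2B\varepsilon\le\rho_k\le\rho .\]
\end{thm}

\begin{proof}
Suppose the claim fails for some $\varepsilon$. Then there are problems indexed by $j$, orders $k_j\to\infty$ with $k_j\ge2r$, and invariant feasible points $(L_z^j,L_y^j)$ for which no such $\varepsilon$-trajectory exists. Pass to the subsequence of Proposition~\ref{prop:chain}.

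\emph{Step 1: choice of one problem.}
Consider the coefficients of $f^j$ in \eqref{expand}, the values of $x^{0,j}$, and the values of $L_z^j$ and $L_y^j$ on monomials of degree at most $r$. By invariance, these numbers are indexed by orbit labels and powers of $t$, hence by a finite set independent of $j$. They are bounded, by Assumption~\ref{ass:main} and Lemma~\ref{lem:bound}. We may assume that they converge.

There are then numbers $\delta_i\to0$ such that the following hold for all $i<j$ and all state coordinates $a\in\Omega_i$:
\begin{itemize}
\item $(\Omega_i,G_i)$ is a $\delta_i^2$-sample of $(\Omega_j,G_j)$;
\item $\norm{(f_a^j)'-f_a^i}\le\delta_i$, where the prime denotes restriction to $\Omega_i$, and $|x_a^{0,j}-x_a^{0,i}|\le\delta_i$;
\item $|L_z^j(q)-L_z^i(q)|\le\delta_i\norm q$ for every $q$ of degree at most $r$ in $t$ and the variables of $\Omega_i$, and likewise for $L_y$.
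\end{itemize}
Fix $i$ with $(B+2)\delta_i\le\varepsilon$. From now on, $x,u,X,U,K$ refer to problem $i$. For $j>i$, put $e_a^j=f_a^j-f_a^i$, a polynomial in the variables of $\Omega_j$. Lemmas~\ref{lem:variance} and~\ref{lem:bound} give
\begin{equation}\label{defect}
L_z^j\big((e_a^j)^2\big)^{1/2}\le B\delta_i+\delta_i .
\end{equation}

\emph{Step 2: measures on problem $i$.}
Let $j\to\infty$ with $i$ fixed. By Lemma~\ref{lem:bound} and a diagonal argument, along a subsequence the numbers $L_z^j(q)$, $L_z^j(qe_a^j)$ and $L_y^j(\tilde q)$ converge for all $q\in\R[t,x,u]$ and $\tilde q\in\R[x]$. By Theorem~\ref{thm:moment}, the limits of $L_z^j$ and $L_y^j$ are given by probability measures $\mu$ and $\mu_T$ on cubes.

Every constraint of problem $i$ is a constraint of problem $j$. For instance, $\int v_Xq(x)^2d\mu\ge0$ for every polynomial $q$, so $v_X\ge0$ holds $\mu$-almost everywhere by the Weierstrass theorem. In this way, $\mu$ is supported on $[0,1]\times X\times U$ and $\mu_T$ on $K$.

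By \eqref{defect} and the Cauchy--Schwarz inequality,
\[\big|\lim_jL_z^j(qe_a^j)\big|\le(B+1)\delta_i\norm q_{L^2(\mu)} .\]
This limit therefore equals $\int qe_a\,d\mu$ for a Borel function $e_a$ with $\norm{e_a}_{L^2(\mu)}\le(B+1)\delta_i$.

Apply the Liouville equation of problem $j$ to $\phi\in\R[t,x]$. Only the components $f_a^j=f_a^i+e_a^j$ with $a\in\Omega_i$ appear. With $\bar x_a=\lim_jx_a^{0,j}$, the limit is
\begin{equation}\label{liou}
\int\phi(1,\cdot)\,d\mu_T-\phi(0,\bar x)=\int\big(\partial_t\phi+\nabla_x\phi\cdot(f^i+e)\big)\,d\mu .
\end{equation}
By density, this holds for every $C^1$ function $\phi$.

\emph{Step 3: curves.}
Taking $\phi=\phi(t)$ shows that the time marginal of $\mu$ is the Lebesgue measure. Disintegrate $\mu=dt\,\mu_t(dx)\,\nu_{t,x}(du)$, and put $\beta(t,x)=\int(f^i+e)\,d\nu_{t,x}$. By \eqref{liou}, Theorem~\ref{thm:super} applies and gives a random curve $\xi$. Since $X$ is closed and $\xi$ is continuous, almost surely $\xi(t)\in X$ for every $t$.

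The right side of \eqref{liou} equals $\E[\phi(1,\xi(1))-\phi(0,\xi(0))]$. Taking $\phi=t\psi(x)$ shows that $\xi(1)$ has law $\mu_T$. Taking $\phi=(1-t)\psi(x)$ shows that $\xi(0)=\bar x$ almost surely.

Put $\nu_t=\nu_{t,\xi(t)}$. The occupation measures of $(\xi,\nu)$ are $(\mu,\mu_T)$. Its defect in coordinate $a$ is at most
\[\delta_i+\norm{e_a}_{L^1(\mu)}\le(B+2)\delta_i\le\varepsilon .\]
So $(\xi,\nu)$ is an $\varepsilon$-trajectory of problem $i$. By Step 1, $(L_z^i,L_y^i)$ is $\delta_i$-close to $(\mu,\mu_T)$. This contradicts the choice of $(L_z^i,L_y^i)$.

The bound on $\rho_k$ follows by taking $q=h$ and $\tilde q=H$.
\end{proof}

\subsection{Admissible trajectories and the optimal cost}

\begin{thm}\label{thm:value}
For every $\varepsilon>0$ there is an integer $k'_\varepsilon$, depending only on $\varepsilon$ and the parameters, such that the following hold under Assumptions~\ref{ass:main} and~\ref{ass:inactive} for all $k\ge k'_\varepsilon$.
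\begin{itemize}
\item Every feasible point of $(Q_k^G)$ is $\varepsilon$-close to a finite convex combination of occupation measures of admissible trajectories of \eqref{ocp}.
\item $0\le\rho-\rho_k\le\varepsilon$.
\end{itemize}
Consequently, $\rho$ is computed within $\varepsilon$ by an SDP whose size is bounded in terms of $\varepsilon$ and the parameters alone.
\end{thm}

\begin{proof}
Let $\delta>0$ and $k\ge k_\delta$. Given a feasible point, let $(\xi,\nu)$ be the $\delta$-trajectory of Theorem~\ref{thm:main}. Let $x$ solve
\[\dot x=\int_Uf(\chi(x),u)\,d\nu_t(u),\qquad x(0)=x^0 .\]
This vector field is bounded and globally Lipschitz in $x$. By the density of ordinary controls among relaxed controls~\cite[Chapter IV]{Warga}, each realization of $(x,\nu)$ is a limit of ordinary pairs of this system. The states converge uniformly and the occupation measures converge weakly. By Assumption~\ref{ass:inactive} and uniqueness of solutions, these ordinary pairs are admissible for \eqref{ocp}. In particular $x(t)\in X$.

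Put $\Delta(t)=\max_a\E|x_a(t)-\xi_a(t)|$. The weights in \eqref{lip} are deterministic, so
\[\Delta(t)\le\delta+dB\int_0^t\Delta(\tau)\,d\tau,\qquad\text{and hence}\qquad\Delta\le\delta e^{dB}.\]
By \eqref{lip} again, the feasible point is $\delta(1+re^{dB})$-close to the occupation measures of $(x,\nu)$. The moments of these measures up to degree $r$ lie in the closed convex hull of the corresponding moment vectors of admissible trajectories. The feasible point is therefore $\delta'$-close to a finite convex combination of admissible occupation measures, with $\delta'=\delta(2+re^{dB})$. Its cost is then at least $\rho-2B\delta'$.

Choose $\delta$ so that $2B\delta'\le\varepsilon$. The last assertion follows from Proposition~\ref{prop:size}.
\end{proof}

\begin{remark}[Sign symmetries]
Theorems~\ref{thm:main} and~\ref{thm:value} extend to groups of signed permutations, which include the sign symmetries of~\cite{AHKM}. Condition (a) is then imposed on the underlying permutations, and the constraints may have the form $v(\pm w_{b_1},\dots,\pm w_{b_r})\ge0$.

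To see this, use coordinates $w_{(a,\pm)}=\pm w_a$ with dynamics $\pm f_a$. Add the constraints $w_{(a,+)}+w_{(a,-)}=0$, and substitute $w_a=(w_{(a,+)}-w_{(a,-)})/2$ in $f,h,H$. The group permutes the new coordinates with at most $2^rs$ orbits on $r$-tuples, and the norms do not increase. Feasible points of the relaxation are carried to feasible points, and the $\varepsilon$-trajectories of the two problems correspond.
\end{remark}

\subsection{The static case}

\begin{corollary}\label{cor:putinar}
For every $\varepsilon>0$ there is an integer $k$, depending only on $\varepsilon,d,r,s,\mathcal V$, with the following property. Let $G$ be a permutation group of a finite set $\Omega$ with $s_r(G)\le s$. Let $S\subset\R^\Omega$ be described by polynomials $v_1,\dots,v_n$ as in Assumption~\ref{ass:main}(c). Then every $G$-invariant polynomial $q$ of degree at most $d$ with $q\ge\varepsilon\norm q$ on $S$ can be written as
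\[q=\sigma_0+\sum_l\sigma_lv_l ,\]
where the $\sigma_l$ are sums of squares and each term has degree at most $2k$.
\end{corollary}

\begin{proof}
We may assume $\norm q=1$. Take $U=S$, $h=q$ and $H=0$. Add one state coordinate, fixed by $G$, with $f=0$, $x^0=0$ and $X=K=[-1,1]$. There are at most $2^rs$ orbits on $r$-tuples. Let $k=k_{\varepsilon/2}$ be given by Theorem~\ref{thm:main}.

Suppose that $q$ has no such representation. By separation, there is a nonzero functional $L$ on $\R[u]_{\le2k}$ that is nonnegative on all such representations and has $L(q)\le0$. As in Lemma~\ref{lem:bound}, $0\le L(m^2)\le L(1)$ for monomials $m$ of degree at most $k$. By the Cauchy--Schwarz inequality and $L\neq0$, we get $L(1)>0$. Normalize $L(1)=1$ and average $L$ over $G$.

The functionals $L_z(F)=L(\int_0^1F(t,0,u)\,dt)$ and $L_y(F)=F(0)$ are feasible for $(Q_k^G)$. Theorem~\ref{thm:main} gives a probability measure on $S$ under which $q$ has mean at most $\varepsilon/2$. This is a contradiction.
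\end{proof}

\section{Recovery of controls and an explicit rate}\label{sec:rate}

Theorem~\ref{thm:value} shows that suitable trajectories exist, but it does not construct them. A construction and a rate are available when the network can also be mapped onto its sample. This is a dynamic form of the comparison between sampling with and without replacement used in~\cite{DF,LC}.

\begin{definition}
An \emph{$\eta$-retract} is an $\eta$-sample $(\Omega',G')$ together with a random map $\pi:\Omega\to\Omega'$ that satisfies two conditions.
\begin{itemize}
\item The map $\pi$ sends each $G$-orbit of $\Omega$ into itself.
\item For every orbit $O\subset\Omega^\ell$ with $\ell\le r$ and every $b\in O$, the law of $\pi(b)$ is within $\ell^1$-distance $\eta$ of the uniform law on $O'$.
\end{itemize}
\end{definition}

The \emph{small problem} of a sample has controls $u'$ with values in $[-1,1]^{\Omega_u'}$ and no state constraints. Its dynamics and cost are
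\[\dot x'=f'(\chi(x'),u'),\quad x'(0)=x^0|_{\Omega'_x},\qquad J'(u')=\int_0^1h'(t,\chi(x'),u')\,dt+H'(\chi(x'(1))).\]
Let $\rho'$ be its value.

\medskip
\noindent\textbf{Recovery algorithm.}
\begin{enumerate}
\item Find a control $u'$ of the small problem with $J'(u')\le\rho'+\delta$.
\item Draw $\pi$, and put $u_a(t)=u'_{\pi(a)}(t)$ for $a\in\Omega_u$.
\end{enumerate}
The first step involves only the coordinates of $\Omega'$. The next theorem shows that the relaxation of the full problem certifies the result.

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{ass:main} and~\ref{ass:inactive} hold, with $U=[-1,1]^{\Omega_u}$. Let $(\Omega',G',\pi)$ be an $\eta$-retract with $\eta\le1$, and let $k\ge4d$. Then the control $u$ returned by the algorithm is admissible, and
\[\rho_k\le\rho\le\E J(u)\le\rho_k+\delta+C\Big(\sqrt\eta+\sqrt{|\Omega'|/k}\Big),\]
where $C$ depends only on $d$ and $B$.
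\end{thm}

One half of the proof is the following estimate, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:lower}
For every $\eta$-sample with $\eta\le1$ and every $k\ge4d$, we have $\rho_k\ge\rho'-C(\sqrt\eta+\sqrt{|\Omega'|/k})$, where $C$ depends only on $d$ and $B$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The control $u$ is admissible by Assumption~\ref{ass:inactive}. By Proposition~\ref{prop:lower}, it suffices to show that $\E J(u)\le J'(u')+C\sqrt\eta$.

Let $w'$ be a point of the cube $[-1,1]^{\Omega'}$. We claim that every equivariant family satisfies
\begin{equation}\label{pull}
\E\big|q_a(t,w'\circ\pi)-q'_{\pi(a)}(t,w')\big|\le\sqrt{5\eta}\,\norm{q_a}\qquad(0\le t\le1).
\end{equation}
By \eqref{expand}, it suffices to compare $A=m_{O,a}(w'\circ\pi)$ with $A'=m_{O',\pi(a)}(w')$. Let $M$ be the average of $m_{O',a'}(w')^2$ over the indices $a'$ of the sample that lie in the orbit of $a$. The law of $\pi(a)$ gives $|\E A'^2-M|\le\eta$.

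The number $M$ is also the average of $w'_b\,m_{O',a'}(w')$ over $(a',b)\in O'$. The laws of $\pi(a,b)$ for $b\in O(a)$ therefore give $|\E AA'-M|\le\eta$.

Finally, let $\lambda_P$ be the average of $w_b'w'_{b'}$ over $(a',b,b')\in P'$. Then $M=\sum_P\fr_{O'}(P')\lambda_P$, while $\E A^2$ is within $\eta$ of $\sum_P\fr_O(P)\lambda_P$. So $|\E A^2-M|\le2\eta$. Together these bounds give $\E(A-A')^2\le5\eta$, which proves \eqref{pull}.

Let $x$ and $x'$ be the states driven by $u$ and $u'$, and put $\Delta(t)=\max_a\E|x_a(t)-x'_{\pi(a)}(t)|$. Then $\Delta(0)=0$, because $x^0$ is constant on orbits. Apply \eqref{pull} at $w'=(\chi(x'(t)),u'(t))$. Since $x(t)$ lies in the cube, \eqref{lip} gives
\[\Delta(t)\le B\sqrt{5\eta}+dB\int_0^t\Delta(\tau)\,d\tau .\]
Hence $\Delta\le C\sqrt\eta$. Applying \eqref{lip} and \eqref{pull} to $h$ and $H$ gives $\E|J(u)-J'(u')|\le C\sqrt\eta$.
\end{proof}

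\begin{corollary}\label{cor:rate}
Fix integers $j,n_0\ge1$ and a finite field $\F$. Suppose that $\Omega$ is a disjoint union of at most $n_0$ orbits, and that one of the following holds.
\begin{itemize}
\item $G=S_N$, and each orbit is a copy of the set of $i$-subsets, or of injective $i$-tuples, of $\{1,\dots,N\}$, with $i\le j$.
\item $G=\GL_N(\F)$, and each orbit is a copy of the set of $i$-dimensional subspaces, or of linearly independent $i$-tuples, of $\F^N$, with $i\le j$.
\end{itemize}
Under Assumptions~\ref{ass:main} and~\ref{ass:inactive}, with $U=[-1,1]^{\Omega_u}$, we have for all $N$ and all $k\ge4d$
\[0\le\rho-\rho_k\le C\,k^{-1/(2j+2)} .\]
The recovery algorithm attains $\E J(u)\le\rho_k+\delta+Ck^{-1/(2j+2)}$ with $|\Omega'|\le Ck^{j/(j+1)}$. Here $C$ depends only on $d,B,j,n_0$ and $|\F|$.
\end{corollary}

\begin{proof}
Take $r=2d+1$. For $rj\le M\le N$, let $(\Omega',G')$ be the same construction on $\{1,\dots,M\}$ or on $\F^M$. Put $m=M$ in the first case and $m=|\F|^M$ in the second, so that $|\Omega'|\le n_0m^j$. We show that this is a $(C/m)$-retract.

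The \emph{support} of a tuple is the union, or the span, of its entries. The support of an $r$-tuple has size or dimension at most $M$, so every orbit meets the sample. A bijection, or a linear isomorphism, between two supports inside the sample extends to an element of $G'$. This proves the first condition of Definition~\ref{def:sample}.

For the frequencies, fix $(a,b_0)\in O'$. Write $b=gb_0$ and $b'=g'b_0$, with $g,g'$ independent and uniform in the stabilizer of $a$. The law of the restrictions of $g,g'$ to the support of $a$ is the same for $G$ and for $G'$. Condition on these restrictions. With probability at least $1-C/m$, the supports of $(a,b)$ and $(a,b')$ meet only in the support of $a$. On this event, the two restrictions determine the orbit of $(a,b,b')$. The frequencies for $G$ and $G'$ therefore differ by at most $C/m$ in $\ell^1$.

Let $\psi$ be a uniformly random map $\{1,\dots,N\}\to\{1,\dots,M\}$, or a uniformly random linear map $\F^N\to\F^M$. Put $\pi(a)=\psi(a)$ if $\psi$ is injective on the support of $a$. Otherwise, let $\pi(a)$ be a fixed point of $\Omega'$ in the orbit of $a$. For $b\in O$, the map $\psi$ is injective on the support of $b$ with probability at least $1-C/m$. Conditionally on this event, $\pi(b)$ is uniform on $O'$.

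Choose the least $M\ge rj$ for which $C/m\le1$ and $m\ge k^{1/(j+1)}$. If $N\ge M$, use the retract above. If $N<M$, use $\Omega$ itself, which is a $0$-retract with $\pi$ uniform in $G$. In both cases, the error term in Theorem~\ref{thm:rate} is at most $C(m^{-1/2}+(m^j/k)^{1/2})\le Ck^{-1/(2j+2)}$. Letting $\delta\to0$ gives the bound on $\rho-\rho_k$.
\end{proof}

\section{Examples}

\subsection{Networks that are not exchangeable}

Let the states and the controls sit on the edges of a complete graph with $N\ge3$ vertices, and let
\[\dot x_{ab}=(1-x_{ab}^2)\Big(u_{ab}+\frac1{N-2}\sum_{c\ne a,b}x_{ac}x_{cb}\Big),\qquad|u_{ab}|\le1 .\]
The empirical distribution of the edge states does not determine the dynamics. The cube is invariant, and we can take $d=B=4$. Corollary~\ref{cor:rate} with $j=2$ gives $\rho-\rho_k\le Ck^{-1/6}$ for all $N$, all constant initial states in the cube, and all costs allowed by Assumption~\ref{ass:main}.

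Next, index the states and the controls by the nonzero vectors of $\F_2^{2N}$, with a symplectic form $\langle\cdot,\cdot\rangle$. This is the commutation pattern of the Pauli operators on $N$ qubits. Let
\[\dot x_a=(1-x_a^2)\Big(u_a+2^{1-2N}\sum_{\langle a,b\rangle=1}x_bx_{a+b}\Big),\qquad|u_a|\le1 .\]
By Witt's theorem, the orbit of a tuple of vectors under the symplectic group is determined by its linear relations and its Gram matrix. So $s_r(G)$ is bounded in $N$. Theorem~\ref{thm:value} applies to these systems with $4^N-1$ states, and no retract is needed. It applies equally to products, wreath products of bounded depth, and the other classical groups over a fixed finite field.

\subsection{Role of the assumptions}

The bound on the orbits cannot be dropped. Let $G$ be trivial, let $f=0$ and $H=0$, and let $h(u)$ be the average of $Cn$ random monomials $\pm u_au_bu_c$ in $n$ controls, with $C$ large. With high probability $\rho\ge-1/2$, while $\rho_k\le-1$ for orders up to a constant multiple of $n$~\cite{GriParity,Schoenebeck}.

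With active constraints, $\rho(\varepsilon)$ cannot be replaced by $\rho$ in Theorem~\ref{thm:main}. Take $N$ integrators $\dot x_a=u_a$ with $|u_a|\le1$, and one more state with $\dot x_0=\frac1N\sum_au_a$. Start at the origin, and require $x_a(1)^2=1$ for $a\ge1$ and $x_0(1)=0$. For odd $N$ this is infeasible. For $N$ large compared with $k$, Grigoriev~\cite{GriKnap} constructs a normalized functional on $\R[u]_{\le2k}$ that is nonnegative on squares and satisfies $u_a^2=1$ and $\sum_au_a=0$. Substituting $x_a=tu_a$ and $x_0=\frac tN\sum_au_a$, and then integrating in $t$ or setting $t=1$, gives a feasible point of \eqref{Qk}.

\section{Conclusion}

For normalized problems with permutation symmetry and inactive state constraints, one condition controls both the size of the reduced relaxations and the order they need: a bound on the number of invariants of low degree. With active constraints, the same holds if an arbitrarily small defect in the dynamics is allowed. Two questions remain open. The first is to find an effective bound on $k_\varepsilon$, and a recovery algorithm, for groups outside Section~\ref{sec:rate}, starting with the symplectic groups. The second is to treat compact groups that permute subsystems while also acting continuously inside them.

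\appendix
\section{Proof of Proposition~\ref{prop:lower}}\label{app}

We test the relaxation of the full problem against the smoothed value function of the small problem. The smoothing kernel is a square, as in the kernel method for static problems~\cite{FF}. Throughout, $C$ depends only on $d$ and $B$.

Put $n=1+|\Omega'|$, $\sigma^2=100n/k$ and $D=\lfloor k/2\rfloor$. Since $\rho'\le2B$ and $\rho_k\ge-2B$, we may assume $\sigma\le1$. Put $\lambda=\sigma+\sqrt\eta$. Fix a feasible point of $(Q_k^G)$. We must show that its cost is at least $\rho'-C\lambda$.

\subsection{Power series}

For a real power series $F$ in $(t,w)$, put $\norm F_*=\sum_\alpha2^{|\alpha|}|F_\alpha|$. The series of finite norm form a Banach algebra, and each is determined by its values on the cube. Let $L$ be $L_z$ or $L_y$, and let $\bar L(F)$ be the value of $L$ on the terms of $F$ of degree at most $D$. By Lemma~\ref{lem:bound}, $|\bar L(F)|\le\norm F\le\norm F_*$.

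Let $F_0$ consist of the terms of $F$ of degree at most $D/2$. Then $\bar L(F_0^2)\ge0$ and $\norm{F-F_0}\le2^{-D/2}\norm F_*$. Hence
\begin{equation}\label{pos}
\bar L(F^2)\ge-2^{1-D/2}\norm F_*^2 .
\end{equation}
The truncated functionals satisfy the Liouville equation exactly for monomials of degree $l\le D-d+1$. For a monomial of higher degree $l$, the error is at most $2+lB$. Every series $\phi(t,x)$ therefore satisfies
\begin{equation}\label{approxliou}
\big|\bar L_y(\phi(1,\cdot))-\phi(0,x^0)-\bar L_z(\partial_t\phi+\nabla_x\phi\cdot f)\big|\le C2^{-D/2}\norm\phi_* .
\end{equation}

\subsection{Gaussian smoothing}

Let $\omega=(t,(w_a)_{a\in\Omega'})$. For $\zeta\in\R^n$, define
\[g_\zeta(\omega)=(2\pi\sigma^2)^{-n/4}e^{-|\zeta-\omega|^2/(4\sigma^2)},\quad\gamma_\zeta=g_\zeta^2,\quad p(\zeta)=\bar L(\gamma_\zeta),\quad\theta(\zeta)=2^{1-D/2}\norm{g_\zeta}_*^2 .\]
For $L=L_y$, use the same definitions with the variables $x_a$, $a\in\Omega'_x$, only. The estimates below are unchanged.

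Submultiplicativity gives
\[\norm{g_\zeta}_*^2\le(2\pi\sigma^2)^{-n/2}\exp\frac{-|\zeta|^2+4|\zeta|_1+4n}{2\sigma^2}.\]
Integrating coordinate by coordinate, we get
\begin{equation}\label{theta}
\int\theta(\zeta)\,e^{|\zeta|_1/\sigma^2}d\zeta\le2^{1-D/2}\big(2e^{13/(2\sigma^2)}\big)^n\le2^{1-D/2}e^{0.08k}\le C/k\le C\sigma^2 .
\end{equation}
In particular, all the integrals of series below converge in the Banach algebra and commute with $\bar L$. Since $\int\gamma_\zeta\,d\zeta=1$, we have $\int p=1$. By \eqref{pos}, $p\ge-\theta$. So $|p|\le p+2\theta$ and $\int|p|\le C$.

\begin{lemma}\label{lem:smooth}
Let $q,q'$ be polynomials of degree at most $d$ and norm at most $B$. Suppose that $q'$ depends only on $\omega$ and that $L((q-q')^2)\le B^2\eta$. Then
\[\int\big|\bar L(\gamma_\zeta q)-p(\zeta)\,q'(\chi(\zeta))\big|\,d\zeta\le C\lambda .\]
\end{lemma}

\begin{proof}
Split $q-q'(\chi(\zeta))$ into $q-q'$, $q'-q'(\zeta)$ and $q'(\zeta)-q'(\chi(\zeta))$. Let $E_\zeta$ be either of the first two parts, so that $\norm{E_\zeta}_*\le C(1+|\zeta|_1)^d$. Apply \eqref{pos} to $F=g_\zeta(\lambda\pm E_\zeta)$ with both signs, integrate, and use \eqref{theta}. This gives
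\begin{equation}\label{cs}
2\lambda\int|\bar L(\gamma_\zeta E_\zeta)|\,d\zeta\le\lambda^2+\bar L\Big(\int\gamma_\zeta E_\zeta^2\,d\zeta\Big)+C\sigma^2 .
\end{equation}
For the first part, the middle term on the right is $L((q-q')^2)\le B^2\eta$.

For the second part, $\int\gamma_\zeta E_\zeta^2\,d\zeta$ is the polynomial $\E(q'(\omega)-q'(\omega+\sigma Z))^2$, where $Z$ is a standard Gaussian vector. Shifting a monomial $\omega_{b_1}\cdots\omega_{b_\ell}$ by $\sigma Z$ changes it by a polynomial of norm at most
\[\prod_i(1+\sigma|Z_{b_i}|)-1\le\sigma\prod_i(1+|Z_{b_i}|).\]
By Minkowski's inequality, the middle term of \eqref{cs} is at most $C\sigma^2$. Each of the first two parts thus contributes at most $C\lambda$.

For the third part, put $\kappa_b(\zeta)=(|\zeta_b|-1)_+/\sigma$. We have
\[\int p(\zeta)\,e^{(\pm\zeta_b-1)/\sigma}d\zeta=e^{1/2-1/\sigma}\,\bar L(e^{\pm\omega_b/\sigma})\le e^{1/2}.\]
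With $|p|\le p+2\theta$ and \eqref{theta}, this gives $\int|p|e^{\kappa_b}\le C$. The values of a monomial $\omega_{b_1}\cdots\omega_{b_\ell}$ at $\zeta$ and at $\chi(\zeta)$ differ by at most $\prod_i(1+\sigma\kappa_{b_i})-1\le C\sigma\sum_ie^{\kappa_{b_i}}$. The third part thus contributes at most $C\sigma$.
\end{proof}

\subsection{The test function}

Let $V(\tau,\xi)$ be the value of the small problem started at time $\tau\in[0,1]$ from $\xi\in\R^{\Omega'_x}$. Then $|V|\le2B$, $V(1,\xi)=H'(\chi(\xi))$ and $V(0,x^0|_{\Omega_x'})=\rho'$.

The matrix $\Lambda_{ab}=\norm{\partial_bf'_a}$ has row sums at most $dB$. Two solutions with the same control, started from $\xi$ and $\tilde\xi$, differ entrywise by at most $e^\Lambda|\xi-\tilde\xi|$. Hence $V$ is Lipschitz in $\xi_b$ with constant
\[\ell_b=\sum_a\big(\norm{\partial_ah'}+\norm{\partial_aH'}\big)(e^\Lambda)_{ab},\qquad\text{and}\qquad\sum_b\ell_b\le2dBe^{dB}.\]
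By dynamic programming, $V$ is Lipschitz in $\tau$ with constant $C_0=B(1+\sum_b\ell_b)$. Extend $V$ continuously to all $\tau\in\R$, with slope $C_0$ in $\tau$ outside $[0,1]$. Regard it as a function of $\zeta\in\R^n$ that does not depend on the control coordinates. For almost every $\zeta$,
\[S(\zeta):=\partial_\tau V+\sum_{a\in\Omega_x'}\partial_aV\,f'_a(\chi(\zeta))+h'(\chi(\zeta))\in[0,2C_0].\]
For $\tau\in(0,1)$, the lower bound follows from dynamic programming with constant controls. Elsewhere it follows from the choice of slope.

Put $\phi=\int\gamma_\zeta V(\zeta)\,d\zeta$, so that $\phi(\omega)=\E V(\omega+\sigma Z)$. This series depends only on $t$ and on $x_a$ for $a\in\Omega_x'$, and its derivatives are $\int\gamma_\zeta\,\partial V(\zeta)\,d\zeta$. By \eqref{theta}, the right side of \eqref{approxliou} is at most $C\sigma^2$.

By Lemma~\ref{lem:variance}, Lemma~\ref{lem:smooth} applies to the pairs $(f_a,f_a')$ and $(h,h')$. Since $|\partial_aV|\le\ell_a$ and $\sum_a\ell_a\le C$,
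\begin{align*}
\bar L_z(\partial_t\phi+\nabla_x\phi\cdot f+h)&=\int\Big(p\,\partial_\tau V+\sum_a\partial_aV\,\bar L_z(\gamma_\zeta f_a)+\bar L_z(\gamma_\zeta h)\Big)d\zeta\\
&\ge\int pS\,d\zeta-C\lambda\ \ge\ -2C_0\int\theta\,d\zeta-C\lambda\ \ge\ -C\lambda .
\end{align*}
Next, $\phi(1,\cdot)$ is the Gaussian smoothing in $x$ of the function $\xi\mapsto\E V(1+\sigma Z_0,\xi)$, which is within $C\sigma$ of $H'(\chi(\xi))$. Lemma~\ref{lem:smooth} for $L_y$ and the pair $(H,H')$, together with $\int|p|\le C$, gives
\[\bar L_y(\phi(1,\cdot))\le L_y(H)+C\lambda .\]
Finally, $\phi(0,x^0)\ge\rho'-(C_0+\sum_b\ell_b)\sigma$. Inserting these three bounds in \eqref{approxliou} gives $L_z(h)+L_y(H)\ge\rho'-C\lambda$. \qed

\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
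\bibitem{AMSW} S.~Anscombe, D.~Macpherson, C.~Steinhorn, D.~Wolf. Multidimensional asymptotic classes. arXiv:2408.00102.
\bibitem{AHKM} N.~Augier, D.~Henrion, M.~Korda, V.~Magron. Symmetry reduction and recovery of trajectories of optimal control problems via measure relaxations. arXiv:2307.03787.
\bibitem{BCR} C.~Berg, J.~P.~R.~Christensen, P.~Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.
\bibitem{CH} G.~Cherlin, E.~Hrushovski. \emph{Finite Structures with Few Types}. Annals of Mathematics Studies 152, Princeton University Press, 2003.
\bibitem{DS} S.~Debus, R.~Schabert. Any-dimensional Positivstellens\"atze for symmetric functions. arXiv:2606.27551.
\bibitem{KPS} E.~de Klerk, D.~V.~Pasechnik, A.~Schrijver. Reduction of symmetric semidefinite programs using the regular $*$-representation. \emph{Math. Program.} 109, 2007.
\bibitem{DF} P.~Diaconis, D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.} 8, 1980.
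\bibitem{FF} K.~Fang, H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190, 2021.
\bibitem{GP} K.~Gatermann, P.~A.~Parrilo. Symmetry groups, semidefinite programs, and sums of squares. \emph{J. Pure Appl. Algebra} 192, 2004.
\bibitem{GriKnap} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10, 2001.
\bibitem{GriParity} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.
\bibitem{KHJ} M.~Korda, D.~Henrion, C.~N.~Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. \emph{Systems Control Lett.} 100, 2017.
\bibitem{LHPT} J.~B.~Lasserre, D.~Henrion, C.~Prieur, E.~Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.} 47, 2008.
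\bibitem{LC} E.~Levin, V.~Chandrasekaran. Any-dimensional polynomial optimization via de Finetti theorems. arXiv:2507.15632.
\bibitem{LS} L.~Lov\'asz, B.~Szegedy. Random graphons and a weak Positivstellensatz for graphs. \emph{J. Graph Theory} 70, 2012.
\bibitem{RSST} A.~Raymond, J.~Saunderson, M.~Singh, R.~R.~Thomas. Symmetric sums of squares over $k$-subset hypercubes. \emph{Math. Program.} 167, 2018.
\bibitem{RTAL} C.~Riener, T.~Theobald, L.~Jansson Andr\'en, J.~B.~Lasserre. Exploiting symmetries in SDP-relaxations for polynomial optimization. \emph{Math. Oper. Res.} 38, 2013.
\bibitem{STL} C.~Schlosser, M.~Tacchi, A.~Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.
\bibitem{Schoenebeck} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{Proc. FOCS}, 2008.
\bibitem{Vinter} R.~Vinter. Convex duality and nonlinear optimal control. \emph{SIAM J. Control Optim.} 31, 1993.
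\bibitem{Warga} J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\bibitem{Wolf} D.~Wolf. Multidimensional exact classes, smooth approximation and bounded 4-types. arXiv:2005.12341.
\bibitem{YYP} D.~Yu, S.~You, C.~Pei. Occupation-measure mean-field control: optimization over measures and Frank--Wolfe methods. arXiv:2603.16094.
\end{thebibliography}

\end{document}
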